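# Bisection-based Central Path Method for Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Song & Yu (2021), whose running time goes back to Cohen, Lee and Song. Given a feasible linear program with $n$ variables, independent equality constraints and a known $\ell_1$ bound on its feasible region, we reach relative accuracy $\delta$ in the objective and the constraints in $(n^{\omega}+n^{2.5-\alpha/2}+n^{2+1/6})\,n^{o(1)}\log(n/\delta)$ arithmetic operations. Here $\omega$ and $\alpha$ are the exponent and the dual exponent of matrix multiplication. The algorithm is deterministic and recursive: go halfway to the target, relinearize the coordinates that have drifted, and go the rest of the way. One induction shows both that the iterates stay near the central path and that the linear systems change by low rank. The proof needs no potential function, sampling or sketching.

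## 1. Introduction

Linear programming is a basic problem of optimization, and its fastest known solvers for dense instances are interior point methods. Consider the standard form $\min_{Ax=b,x\ge0}c^\top x$ with $A\in\mathbb R^{d\times n}$. Cohen et al. (2019) solved it in time roughly $n^\omega+n^{2.5-\alpha/2}+n^{2+1/6}$ by sampling the right-hand side of each Newton system. Lee et al. (2019) and Song & Yu (2021) obtained the same bound by sketching. Brand (2020) removed the randomness, and Lee & Vempala (2021) gave the simplest analysis that we know of.

All of these proofs share one mechanism. A step computed from outdated data makes an error, and the error is bounded in $\ell_2$ norm. To stop errors from piling up on a single coordinate, the algorithm runs an inexact gradient descent on a soft-max potential. A separate argument then counts the updates to the outdated data. This suggests a question:

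*Can the same running time be proved without a potential function?*

We show that it can. While a coordinate is linearized at a fixed point, its errors telescope to a second-order term. This term needs correcting only when the coordinate is relinearized, and a bisection spreads the correction over the right number of later steps.

**Theorem 1.1** (Main result)**.** *Let $A\in\mathbb R^{d\times n}$ have full row rank, with $n\ge2$. Suppose that $\min_{Ax=b,x\ge0}c^\top x$ is feasible, with optimal value $\mathrm{OPT}$, and that we are given $R>0$ such that every feasible $x$ has $\|x\|_1\le R$. For every $\delta\in(0,1]$, a deterministic algorithm finds $x\ge0$ with*

$$c^\top x\le \mathrm{OPT}+\delta\|c\|_\infty R\qquad\text{and}\qquad\|Ax-b\|_1\le\delta\,(R\|A\|_1+\|b\|_1)$$

*in worst-case time*

$$\big(n^{\omega+o(1)}+n^{2.5-\alpha/2+o(1)}+n^{2+1/6+o(1)}\big)\cdot\log(n/\delta).$$

**Remark 1.2.** This is the guarantee of Theorem 1.1 of Song & Yu (2021), obtained by a different algorithm and with worst-case time in place of expected time. As usual, time counts exact arithmetic operations and comparisons. We take $\|A\|_1$ to be the largest $\ell_1$ norm of a column, so the theorem also holds for the larger norm $\sum_{i,j}|A_{ij}|$.

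Our contribution is the proof, which simplifies earlier ones in three ways.

- The soft-max potential and its analysis are replaced by the one-line identity (4).
- Centrality and the number of updates follow from the same induction (Lemma 2.3).
- Only one vector is kept lazily. The matrix and the right-hand side of the linear system both change sparsely because this vector does.

The only results we quote are the Woodbury identity and standard facts about fast matrix multiplication (Facts B.1 and B.2).

### 1.1. Related works

**Linear programming.** Karmarkar (1984) introduced lazy updates of the Newton matrix. Renegar (1988) reduced the number of iterations to about $\sqrt n$, and Vaidya (1989) reached time about $n^{2.5}$. Two later results are faster than Theorem 1.1 for some values of $\omega$ and $\alpha$. Jiang et al. (2021) replace $1/6$ by $1/18$. Jiang, Kyng & Zöcklein (2026) achieve expected time $n^{\omega+o(1)}$ times a logarithmic accuracy factor. We do not recover these two bounds.

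**Projection maintenance.** Our linear algebra is borrowed. Batched Woodbury updates, analyzed through rectangular matrix multiplication, come from Cohen et al. (2019). Caching the product with a slowly changing right-hand side is due to Brand (2020); see also Brand (2021). Updating about $4^j$ coordinates every $2^j$ steps is the dyadic schedule of Lee & Vempala (2021); see also Dong et al. (2021). We use a variant whose threshold depends on the level, so it does not consult past iterates.

**Path following.** Our linearization is the classical Newton equation of the primal logarithmic barrier. The case $r=0$ of identity (4) is well known; see for example Permenter (2022, Lemma 3.3). Steering through intermediate targets is the theme of target-following methods (Jansen et al., 1996). Our starting point is a variant of the one that Cohen et al. (2019) adapted from Ye et al. (1994). To our knowledge, the new ingredient is the bisection of targets for the *linearized* residual, together with its analysis.

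**Notations.** Products, quotients, absolute values and inequalities of vectors are entrywise. A scalar added to a vector is added to each entry, and $\mathbf 1$ is the all-ones vector. We write $W=\mathrm{diag}(w)$. Subscripts such as $M_{*,S}$ and $M_{S,S}$ select submatrices.

For $a\in[0,1]$, let $\omega(a)$ be the exponent of multiplying an $n\times\lceil n^a\rceil$ matrix by an $\lceil n^a\rceil\times n$ matrix. Thus $\omega=\omega(1)$, and $\alpha$ is the largest $a$ with $\omega(a)=2$. A cost of $n^{e+o(1)}$ means $O(n^{e+\eta})$ for every fixed $\eta>0$. We put

$$\gamma=\max\{\omega,\ 2.5-\alpha/2,\ 2+1/6\}.$$

## 2. Technique overview

This section gives the algorithm and states its guarantees. The complete proofs are in Appendices A–C. For a program with $n\ge2$ variables and full row rank, we use the parameters

$$L=1+\lceil\log_4n\rceil,\qquad\epsilon=\frac1{2L^2},\qquad\theta=\frac\epsilon L,\qquad\kappa=\frac\theta L=2\epsilon^2. \tag{1}$$

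Note that $\sqrt n\le2^{L-1}<2\sqrt n$.

### 2.1. Linearized central path

All our pairs $(x,s)$ satisfy the primal and dual equations

$$Ax=b,\qquad s-c\in\mathrm{im}(A^\top). \tag{2}$$

The central path consists of the positive solutions of (2) with $xs=t$, for $t>0$.

**Definition 2.1.** *For $t>0$, a pair $(x,s)$ is $t$-centered if it satisfies (2), $x>0$ and $\|xs/t-1\|_\infty\le\kappa$. Such a pair also has $s>0$.*

We keep a vector $w>0$, an outdated copy of $x$, and replace the hyperbola $x_is_i=t$ by its tangent at $x_i=w_i$. Define the *drift* $z$ and the *residual* $r$ by

$$z=\frac xw-1,\qquad r=\frac xw+\frac{ws}t-2. \tag{3}$$

These symbols always refer to the current values of $x,s,w,t$. The tangent is the line $r_i=0$. Since $x/w=1+z$ and $ws/t=1+r-z$,

$$\frac{xs}t-1=r+z(r-z). \tag{4}$$

The algorithm uses two operations.

- **Step to $u\in\mathbb R^n$.** Let $h=u-r$, and let $p$ be the orthogonal projection of $h$ onto $\ker(AW)$. Set $x\leftarrow x+wp$ and $s\leftarrow s+t(h-p)/w$.
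- **Refresh coordinate $i$.** Set $w_i\leftarrow x_i$.

**Lemma 2.2** (Effect of the operations)**.** *A step to $u$ preserves (2), sets $r$ to $u$, and adds $p$ to $z$, where $\|p\|_2\le\|h\|_2$. Refreshing a coordinate with $x_i>0$ adds $z_i(r_i-z_i)$ to $r_i$ and resets $z_i$ to $0$.*

So a step controls the residual exactly but creates drift. A refresh removes drift and disturbs the residual only to second order.

### 2.2. Bisection-based central path method

**Algorithm 1** One round. The variables $x,s,w,t$ are global, and $u$ is passed by value.

```
procedure ROUND
    w ← x
    WALK(L − 1, 0)
    t ← t / (1 + κ)

procedure WALK(j, u)                           ▷ brings r to u in 2^j steps
    if j = 0 then
        step to u
    else
        WALK(j − 1, (r + u)/2)
        refresh every i with |z_i| > ε − jθ    ▷ a refresh of level j
        WALK(j − 1, u)
```

The first half of a level-$j$ call takes $2^{j-1}$ steps, each of length at most $\theta$. Hence at most $4^{j-1}$ coordinates drift by a further $\theta$. Refreshing them moves $r$ by at most $2^{j-1}\kappa$ in $\ell_2$ norm. The second half has $2^{j-1}$ steps in which to undo this, so each level lengthens a step by at most $\kappa=\theta/L$. The next lemma makes this precise.

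**Lemma 2.3** (Invariant)**.** *Let $0\le j<L$. Suppose that* WALK$(j,u)$ *is called with $w>0$ and*

$$\|z\|_\infty\le\epsilon-(j+1)\theta,\qquad\max\big\{\|r\|_\infty,\ \|u\|_\infty,\ 2^{-j}\|u-r\|_2\big\}\le\theta-j\kappa. \tag{$\mathrm P_j$}$$

*Then the call ends with $r=u$ and $\|z\|_\infty\le\epsilon$. Throughout the call, $w$ stays positive, every step has $\|p\|_2\le\theta$, and every refresh of level $k$ involves at most $4^{k-1}$ coordinates.*

**Corollary 2.4** (Progress)**.** *If* ROUND *starts from a $t$-centered pair, then its call to* WALK *satisfies $(\mathrm P_{L-1})$, and it produces a $\frac t{1+\kappa}$-centered pair.*

### 2.3. Projection maintenance

It remains to compute the projections. We cut a round into blocks of about $n^{1/3}$ steps and update an explicit matrix only at the start of each block. Inside a block, both $w$ and $h$ are constant outside a set of $O(n^{2/3})$ coordinates, so each step is a low-rank correction of the first.

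**Theorem 2.5** (Cost of a round)**.** *Started from a $t$-centered pair,* ROUND *can be carried out exactly in time $n^{\gamma+o(1)}$.*

Theorem 1.1 follows by running $O(\log^4n\cdot\log(n/\delta))$ rounds on an auxiliary program that has an explicit centered pair.

## 3. Comparison between bisection and earlier analyses

### 3.1. Comparison of ingredients

| Proof | Centrality | Kept lazily | Counting updates | Randomness |
|---|---|---|---|---|
| Cohen et al. (2019) | soft-max, in expectation | $x/s$ | sorting and amortization | sampling |
| Song & Yu (2021) | soft-max, in expectation | $x/s$ | sorting and amortization | sketching |
| Brand (2020) | soft-max, inexact gradient | $x/s$, $xs/t$ | sorting and amortization | none |
| Lee & Vempala (2021) | soft-max, inexact gradient | $x$, $s$, $xs/t$ | separate dyadic lemma | none |
| This paper | identity (4) and Lemma 2.3 | $x$ | also Lemma 2.3 | none |

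Table 1: Ingredients of proofs that reach the exponent $\gamma$.

The closest proof is that of Lee & Vempala (2021). Their Lemmas 14–16, 18 and 19 establish gradient estimates for the potential, bounds on the step, a two-case potential argument, stability of three sequences, and a selection rule. Appendix A does the work of all five, using only identity (4) and elementary norm inequalities. The price is in logarithmic factors. We take $O(\sqrt n\log^4n)$ steps to halve $t$, where they take $O(\sqrt n\log n)$. The $n^{o(1)}$ factor in Theorem 1.1 absorbs the difference.

Jiang et al. (2026) reach their stronger bound by another route. They reduce a long step to a nonlinear fixed-point equation, solve it by randomized coordinate mirror descent, and speed up that solver with data structures. Their paper is over forty pages long.

### 3.2. Bounding errors vs. telescoping errors

A Newton step $(\delta_x,\delta_s)$ computed at outdated values $\bar x,\bar s$ misses its intended change in $xs$ by

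$$(s-\bar s)\delta_x+(x-\bar x)\delta_s+\delta_x\delta_s.$$

If one retains only the norm of this vector, one must allow it to hit the same coordinate again and again. The soft-max potential guards against this. But the vector is exactly the increment of $(x-\bar x)(s-\bar s)$, so its sum between two refreshes of a coordinate is of second order, however many steps are taken. Tracking the linear quantity $r$ instead of $xs/t-1$ builds this cancellation into the definitions.

## A. Analysis of the central path method

**Proof of Lemma 2.2.** We have $p\in\ker(AW)$ and $h-p\in\mathrm{im}(WA^\top)$. Hence $wp\in\ker A$ and $(h-p)/w\in\mathrm{im}(A^\top)$, so a step preserves (2). By (3), it adds $p$ to $z$ and $p+(h-p)=h$ to $r$. An orthogonal projection does not increase the norm, so $\|p\|_2\le\|h\|_2$.

After a refresh, (3) gives $z_i=0$ and $r_i=x_is_i/t-1$. By (4), the latter is the old value of $r_i+z_i(r_i-z_i)$. ∎

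**Proof of Lemma 2.3.** We use induction on $j$. For $j=0$, the single step sets $r=u$. By $(\mathrm P_0)$ it has $\|p\|_2\le\theta$, and it leaves $\|z\|_\infty\le(\epsilon-\theta)+\theta=\epsilon$.

Let $j\ge1$. Put $\rho=\theta-j\kappa$, and let $v=(r+u)/2$ be the midpoint computed on entry.

*First half.* On entry, $(\mathrm P_j)$ gives

$$\|v\|_\infty\le\rho,\qquad\|v-r\|_2=\|u-v\|_2\le2^{j-1}\rho.$$

So the call WALK$(j-1,v)$ satisfies $(\mathrm P_{j-1})$. By induction, it ends with $r=v$ and $\|z\|_\infty\le\epsilon$.

*Refresh.* Let $q\in\mathbb R^n$ be the sum of the vectors $|p|$ over the $2^{j-1}$ steps of the first half. Then $\|q\|_2\le2^{j-1}\theta$. A step increases $|z_i|$ by at most $|p_i|$, and a refresh never increases it. So after the first half,

$$|z_i|\le\epsilon-(j+1)\theta+q_i.$$

Every coordinate now refreshed has $|z_i|>\epsilon-j\theta$, and therefore $q_i>\theta$. There are at most $\|q\|_2^2/\theta^2\le4^{j-1}$ such coordinates.

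Each of them has $x_i=w_i(1+z_i)>0$, so $w$ stays positive. Its residual changes by

$$|z_i(v_i-z_i)|\le\epsilon(\theta+\epsilon)\le2\epsilon^2=\kappa.$$

After the refresh we thus have $\|r-v\|_\infty\le\kappa$ and $\|r-v\|_2\le2^{j-1}\kappa$.

*Second half.* The refresh rule and the triangle inequality now give

$$\|z\|_\infty\le\epsilon-j\theta,\qquad\|r\|_\infty\le\rho+\kappa,\qquad\|u-r\|_2\le2^{j-1}(\rho+\kappa).$$

Also $\|u\|_\infty\le\rho$. Since $\rho+\kappa=\theta-(j-1)\kappa$, the call WALK$(j-1,u)$ satisfies $(\mathrm P_{j-1})$. The induction hypothesis for the two halves gives the remaining claims. ∎

**Proof of Corollary 2.4.** After $w\leftarrow x$ we have $z=0$ and $r=xs/t-1$. Hence $\|r\|_\infty\le\kappa$ and $\|r\|_2\le\sqrt n\,\kappa\le2^{L-1}\kappa$. This is $(\mathrm P_{L-1})$ for $u=0$, because $\epsilon-L\theta=0$ and $\theta-(L-1)\kappa=\kappa$.

By Lemmas 2.2 and 2.3, the walk preserves (2) and ends with $r=0$, $\|z\|_\infty\le\epsilon$ and $x=w(1+z)>0$. By (4), the entries of $xs/t=1-z^2$ lie in $[1-\kappa/2,\,1]$. Dividing $t$ by $1+\kappa$ puts them in $[1-\kappa,\,1+\kappa]$. ∎

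## B. Projection maintenance

We use two standard facts.

**Fact B.1** (Woodbury, 1950)**.** *If $G$, $\Delta$ and $G+U\Delta U^\top$ are invertible, then so is $C=\Delta^{-1}+U^\top G^{-1}U$, and*

$$(G+U\Delta U^\top)^{-1}=G^{-1}-G^{-1}UC^{-1}U^\top G^{-1}.$$

**Fact B.2.** *An invertible $k\times k$ matrix can be inverted in time $k^{\omega+o(1)}$ (Bunch & Hopcroft, 1974). The function $\omega(a)$ is convex on $[0,1]$ (Lotti & Romani, 1983).*

Padding and splitting the inner dimension show that $\omega(a)$ is nondecreasing and $1$-Lipschitz. Rounding $a$ up to a fixed fine grid therefore makes the cost $n^{\omega(a)+o(1)}$ uniform in $a$.

**Proof of Theorem 2.5.** A round has $2^{L-1}<2\sqrt n$ steps and $O(\sqrt n)$ calls. Apart from the projections, each call costs $O(n)$. The projection in a step is

$$p=h-WMg,\qquad\text{where}\quad M=A^\top(AW^2A^\top)^{-1}A,\quad g=wh.$$

So it suffices to compute $Mg$ in every step.

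Let $\bar M$ be the matrix $M$ for an earlier value $\bar w$ of $w$. Put $S=\{i:w_i\ne\bar w_i\}$ and $\Delta=(W^2-\bar W^2)_{S,S}$, which is invertible because $w,\bar w>0$. Fact B.1 with $G=A\bar W^2A^\top$ and $U=A_{*,S}$ gives

$$M=\bar M-\bar M_{*,S}\,(\Delta^{-1}+\bar M_{S,S})^{-1}\,\bar M_{S,*}. \tag{5}$$

Let $J=\lceil\frac23\log_4n\rceil\le L-1$ and $K=4^J$, so that $n^{2/3}\le K<4n^{2/3}$. A *block* is a call of level $J$. By Corollary 2.4 and Lemma 2.3, the number of coordinates refreshed inside a block is at most

$$\sum_{j=1}^J2^{J-j}\,4^{j-1}\le K.$$

Let $\bar w,\bar g,\bar M$ be the values of $w,g,M$ in the first step of the current block. At that step we compute and store $\bar M$ and $\bar M\bar g$.

*Inside a block.* Suppose that coordinate $i$ is not refreshed in the block. For any call in the block, both of its recursive calls then start with exactly half of its initial value of $u_i-r_i$, because the first one ends at the midpoint. So $h_i$ is the same in every step of the block, and so are $w_i$ and $g_i$.

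Hence $w-\bar w$ and $g-\bar g$ each have at most $K$ nonzero entries, which we locate in time $O(n)$. Using (5), we compute

$$y=\bar M\bar g+\bar M(g-\bar g),\qquad Mg=y-\bar M_{*,S}\,(\Delta^{-1}+\bar M_{S,S})^{-1}\,y_S$$

in time $O(nK)+K^{\omega+o(1)}$. Over all steps of the round, this is

$$O(n^{2+1/6})+n^{1/2+2\omega/3+o(1)}\le n^{\gamma+o(1)},$$

since $1/2+2\omega/3\le\omega$.

*Starting a block.* For the first block we compute $\bar M$ and $\bar M\bar g$ directly, in time $n^{\omega+o(1)}$.

Each later block is separated from its predecessor by exactly one refresh, of some level $j>J$. At most $K+4^{j-1}\le4^j$ entries of $w$ have changed since the predecessor began. Write $k=\min\{4^j,n\}=n^a$, so that $a\in[2/3,1]$ and $|S|\le k$.

We update the stored matrix by (5) and multiply it by the new $\bar g$. This takes one inversion of size at most $k$, two products no larger than $n\times k$ by $k\times n$, and $O(n^2)$ further work. A square product of size $k$ is a special case of such a product, so $a\omega\le\omega(a)$, and the total cost is $n^{\omega(a)+o(1)}$.

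A round has $2^{L-1-j}\le2\sqrt{n/k}$ refreshes of level $j$. The updates that follow them therefore cost $n^{f(a)+o(1)}$ in all, where

$$f(a)=\omega(a)+\frac{1-a}2.$$

Let $a_0=\min\{\alpha,2/3\}$. The function $f$ is convex, $a\in[a_0,1]$ and $\omega(a_0)=2$. Hence

$$f(a)\le\max\{f(a_0),f(1)\}=\max\{2.5-a_0/2,\ \omega\}=\gamma.$$

Summing over the $O(\log n)$ levels completes the proof. ∎

## C. Main result

**Proof of Theorem 1.1.** Dividing $x$ and $b$ by $R$, we may assume $R=1$. If $c\ne0$ we also scale so that $\|c\|_\infty=1$. If $c=0$ the objective guarantee is automatic, and the argument below still gives the other guarantee.

*Auxiliary program.* Put $m=n+2$ and $\lambda=\delta/(3m)$. In the variables $\hat x=(x,\xi,\zeta)\in\mathbb R^m$, consider

$$\min\ \lambda c^\top x+\zeta\quad\text{subject to}\quad Ax+\zeta\,(mb-A\mathbf 1)=b,\qquad\mathbf 1^\top x+\xi+\zeta=1,\qquad\hat x\ge0. \tag{6}$$

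Its constraint matrix has full row rank, since $A$ does and $\xi$ occurs only in the last equation. Its cost vector $\hat c=(\lambda c,0,1)$ has $\|\hat c\|_\infty\le1$. We use the parameters (1) with $m$ in place of $n$, and start from

$$\hat x=\frac{\mathbf 1}m,\qquad\hat s=\hat c+\frac{\mathbf 1}\kappa,\qquad t=\frac1{m\kappa}.$$

This $\hat x$ is feasible for (6), and $\hat s-\hat c$ is a multiple of the last constraint row. Since $\hat x\hat s/t-1=\kappa\hat c$, the pair is $t$-centered.

*Running time.* We repeat ROUND on (6) until $2mt\le\lambda^2$, and output the first $n$ coordinates $x$ of $\hat x$. By Corollary 2.4 the pair is centered after each round; in particular $x>0$. The number of rounds is

$$O\Big(\frac1\kappa\log\frac2{\kappa\lambda^2}\Big)=O\big(\log^4n\cdot\log(n/\delta)\big).$$

By Theorem 2.5, the total time is $n^{\gamma+o(1)}\log(n/\delta)$.

*Accuracy.* Let $x^*$ be optimal for the original program. It exists because the feasible region is nonempty and compact. Then $\hat x^*=(x^*,\,1-\|x^*\|_1,\,0)$ is feasible for (6). Using (2) for the program (6), and then $\hat s,\hat x^*\ge0$, the final pair satisfies

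$$\lambda\,c^\top(x-x^*)+\zeta=\hat c^\top(\hat x-\hat x^*)=\hat s^\top(\hat x-\hat x^*)\le\hat s^\top\hat x\le2mt\le\lambda^2.$$

Since $\zeta\ge0$, we get $c^\top x\le\mathrm{OPT}+\lambda\le\mathrm{OPT}+\delta$. Since $\|x\|_1,\|x^*\|_1,\|c\|_\infty\le1$, we also get $\zeta\le2\lambda+\lambda^2\le3\lambda$. Therefore

$$\|Ax-b\|_1=\zeta\,\|mb-A\mathbf 1\|_1\le3\lambda m\,(\|b\|_1+\|A\|_1)=\delta\,(\|A\|_1+\|b\|_1).$$

Undoing the scaling gives both stated guarantees. ∎
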